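\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Gap}{\operatorname{Gap}}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}

\title{A Short Proof of the Second-Order Rate\\ of Certified Residual Quasi-Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The certified quasi-Newton method of Obzherin et al.\ solves a distributed
monotone variational inequality to gap $32L_1D^3T^{-3/2}$ without sending a
Jacobian. The known proof takes an exact solution, uses it to bound the sum of
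the squared steps, turns this into a lower bound on the sum of the averaging
weights, and then returns to the gap. We show that all these stages can be
dropped. Measured against the target accuracy, every accepted step is
guaranteed the same gain, whatever its length, and a short induction adds up
the gains. This proves the whole theorem for the unchanged algorithm and lowers
the constant from $32$ to $27/2$.
\end{abstract}

\noindent\textbf{Keywords:} variational inequality, distributed optimization,
quasi-Newton method, Jacobian--vector product, dual extrapolation

\section{Introduction}
\label{sec:introduction}

Drivers on a road network, firms in a market and the two players of an
adversarial learning problem have no common objective to minimize. What can be
computed for them is an equilibrium, and variational inequalities (VIs) express
such equilibria in a single form~\cite{facchinei2003}.

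Let $\Z\subset\R^d$ be nonempty, compact and convex, with diameter $D$, and let
$F:\Z\to\R^d$ be continuously differentiable. We assume that $F$ is monotone
and that its Jacobian is Lipschitz with a constant $L_1>0$: for $x,y\in\Z$,
\begin{align}
  \ip{F(x)-F(y)}{x-y}&\ge0, \label{eq:monotone}\\
  \norm{\nabla F(x)-\nabla F(y)}_{\rm op}&\le L_1\norm{x-y}. \label{eq:lip}
\end{align}
A point $z\in\Z$ solves the VI if $\ip{F(z)}{z-y}\le0$ for all $y\in\Z$.
Approximate solutions are compared through the Minty gap
\[
  \Gap(z):=\sup_{y\in\Z}\ip{F(y)}{z-y},
\]
which vanishes at solutions by \eqref{eq:monotone}.

With operator values alone, Mirror--Prox~\cite{nemirovski2004} and dual
extrapolation~\cite{nesterov2007} reduce the gap as $O(T^{-1})$. Monteiro and
Svaiter~\cite{monteiro2012} obtained $O(T^{-3/2})$ from the Jacobian, and Adil
et al.~\cite{adil2022} and Lin and Jordan~\cite{lin2025} reached this rate
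without a line search. Other algorithms with a full second-order oracle are
now known to be faster~\cite{zhang2026}. Agafonov et al.~\cite{agafonov2024}
adapted the method of~\cite{lin2025} to inexact Jacobians and showed that
accuracy along the step preserves the rate $O(T^{-3/2})$. Obzherin et
al.~\cite{obzherin2026} enforce this accuracy in a distributed system by
Jacobian--vector products (JVPs). Their main result,
\cite[Theorem~3]{obzherin2026}, is the bound $32L_1D^3T^{-3/2}$ with at most
$d$ products per iteration.

These methods average their iterates with weights $\lambda_k$ that depend on
the steps $s_k$, and the analysis is organized around that dependence.
In~\cite{obzherin2026}, Brouwer's theorem supplies a solution. A potential
inequality at this solution bounds $\sum\norm{s_k}^2$, two applications of
Cauchy--Schwarz bound $\sum\lambda_k$ from below, and the potential inequality
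is then used again for the gap. The shortest related argument we know is that
of Adil et al.~\cite[Lemma~3.2 and Theorem~3.3]{adil2022}, for a Mirror--Prox
method with exact derivatives. It treats each comparison point separately and
names no solution, but it still estimates both sums and links them by a
power-mean inequality. This suggests two questions:

\begin{center}
\itshape
Is there an amount of progress that every accepted step achieves, whatever its length?

\smallskip
Can this progress be added up without estimating the steps or the weights?
\end{center}

\noindent Both answers are positive.

\paragraph*{Main Contributions.}
\begin{itemize}
\item \textbf{Every step gains the same amount (Section~\ref{sec:step}).}
  For the target accuracy $\frac{27}{2}L_1t^3$, each accepted step gains $t^2$.
  Neither its length nor its regularization level affects this guarantee.
\item \textbf{Adding the gains proves the theorem (Section~\ref{sec:rate}).}
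  The choice $Tt^2=D^2$ gives the rate at once. We recover every assertion
  of~\cite[Theorem~3]{obzherin2026}, with a smaller constant. No fixed-point
  theorem is used, and neither $\sum\norm{s_k}^2$ nor $\sum\lambda_k$ is
  estimated.
\end{itemize}

The tools come from earlier work. The induction is Nesterov's
estimating-function argument for dual methods~\cite{nesterov2007,nesterov2009},
and placing the target accuracy inside such an argument is a device of his
universal methods~\cite{nesterov2015}. The scalar inequality that removes the
step length is the case $\sigma=2$ of~\cite[Lemma~6]{nesterov2023}, which
belongs to an analysis of reduced-gradient methods with another step-size rule.
The model estimate and the algebra of the refinement are streamlined
from~\cite{obzherin2026}. Our contribution is the shorter proof that results
from combining them. It relies on no cited result.

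\textbf{Organization.} Section~\ref{sec:setup} describes the method.
Sections~\ref{sec:step} and~\ref{sec:rate} answer the two questions.
Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:solver}
exhibits a convergent local solver, which~\cite{obzherin2026} takes as given.

\section{Problem Formulation and the Certified Method}
\label{sec:setup}

Everything in this section is from~\cite{obzherin2026}.

\subsection{Communication model}

The operator is a weighted average $F=\sum_iw_iF_i$ of operators held by
different nodes, and the server holds $F_1$. A value $F(v)$ or a product
$\nabla F(v)s$ requires one vector from each node. Work done by the server
alone is called local.

At an outer point $v\in\Z$, called the anchor, the server starts from a
\emph{prior} for $\nabla F(v)$. The residual quasi-Newton prior is
$\nabla F_1(v)+B$, where $B$ is a least-squares fit to stored secants of
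$F-F_1$ with clipped singular values. We never use this form, so the prior may
be any $d\times d$ matrix.

\subsection{Refinement}

Let $E=\operatorname{span}(\Z-\Z)$ have dimension $m_E\le d$ and orthogonal
projector $\Pi_E$, and put $A=\Pi_E\nabla F(v)|_E$. The server compresses the
prior to $E$ in the same way and replaces the negative eigenvalues of its
symmetric part by zero. The result $J^+$ satisfies $\ip{J^+s}{s}\ge0$ on $E$.

A matrix $U$ stores orthonormal directions in $E$, and a matrix $W$ stores the
products learned for them. With $P=UU^{\mathsf T}$ and $Q=I_E-P$, the surrogate
Jacobian is
\begin{equation}
  J=(\Pi_EW)U^{\mathsf T}-U(\Pi_EW)^{\mathsf T}Q+QJ^+Q.
  \label{eq:J}
\end{equation}
For $x\in\Z$, $s=x-v$ and a level $\delta$, the local model is
\[
  \Omega_\delta(x)=\Pi_EF(v)+Js+\bigl(10\delta+5L_1\norm{s}\bigr)s.
\]
A trial consists of finding a pair $(x,\delta)$ that passes the two local tests
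\begin{equation}
  0\le\delta\le\frac{L_1}{2}\norm{s},
  \qquad
  \max_{y\in\Z}\ip{\Omega_\delta(x)}{x-y}
  \le\frac{L_1}{2}\norm{s}^3+\delta\norm{s}^2.
  \label{eq:local}
\end{equation}
Any such pair is allowed, and $\delta=0$ serves as the fallback.
Algorithm~\ref{alg:refine} repeats trials in order to secure the directional
condition
\begin{equation}
  \norm{(A-J)s}\le\frac{L_1}{2}\norm{s}^2.
  \label{eq:directional}
\end{equation}
We leave out the correction matrix $C$ of~\cite{obzherin2026}, which is only a
second way of storing $W$.

\begin{algorithm}[ht]
\caption{Certified refinement at the anchor $v$ \cite[Algorithm~1]{obzherin2026}}
\label{alg:refine}
\begin{algorithmic}[1]
\State If $v$ solves the VI, stop the whole method and output $v$.
\State Let $U$ and $W$ have no columns.
\Loop
  \State Assemble $J$ by \eqref{eq:J}, find $(x,\delta)$ satisfying
    \eqref{eq:local}, and put $s=x-v$.
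  \State If $Qs=0$, accept $x$ and exit.
  \State Query the network for $g=\nabla F(v)s$.
  \State If $\norm{\Pi_Eg-Js}\le L_1\norm{s}^2/2$, accept $x$ and exit.
  \State Append $Qs/\norm{Qs}$ to $U$ and $(g-WU^{\mathsf T}s)/\norm{Qs}$ to $W$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{The outer iteration}

Fix $z_0\in\Z$ and $b_0=0$, and let $\Pi_\Z$ be the Euclidean projection. At
iteration $k$, Algorithm~\ref{alg:refine} is run at $v_k=\Pi_\Z(z_0+b_k)$ and
accepts a point $x_k$. The update and the output are
\begin{equation}
  \lambda_k=\frac{1}{27L_1\norm{x_k-v_k}},\qquad
  b_{k+1}=b_k-\lambda_kF(x_k),\qquad
  \widetilde z_T=\frac{\sum_{k<T}\lambda_kx_k}{\sum_{k<T}\lambda_k}.
  \label{eq:outer}
\end{equation}

\section{One step: a gain independent of the length}
\label{sec:step}

The first question concerns a single accepted step. We compare the pairing
$\ip{F(x)}{x-y}$ with a target accuracy, written as $\frac{27}{2}L_1t^3$,
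instead of comparing it with zero.

\begin{pro}[Gain of one step]
\label{prop:step}
Assume \eqref{eq:lip}. Let $s=x-v\ne0$ satisfy \eqref{eq:local} and
\eqref{eq:directional}, and put $\lambda=1/(27L_1\norm{s})$. Then for all
$t\ge0$ and $y\in\Z$,
\begin{equation}
  t^2+2\lambda\Bigl(\ip{F(x)}{x-y}-\frac{27}{2}L_1t^3\Bigr)\le\norm{y-v}^2.
  \label{eq:step}
\end{equation}
\end{pro}

The gain $t^2$ has two sources. Regularization contributes
$\frac{4}{27}\norm{s}^2$, which is large for a long step. The weighted target
contributes $t^3/\norm{s}$, which is large for a short step. Their sum is never
below $t^2$.

\section{Adding the gains: the exact second-order rate}
\label{sec:rate}

\subsection{Summation}

The left-hand side of \eqref{eq:step} is affine in $y$, and its gradient is
twice the increment of $b_k$. Nothing else is needed for the second question.

\begin{pro}[Summation of affine bounds]
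\label{prop:sum}
Let $z_0\in\Z$, $b_0=0$, $b_1,\dots,b_T\in\R^d$ and $v_k=\Pi_\Z(z_0+b_k)$. For
$k<T$ let $\ell_k$ be an affine function with gradient $2(b_{k+1}-b_k)$ such
that $\ell_k(y)\le\norm{y-v_k}^2$ on $\Z$. Then
\[
  \sum_{k<T}\ell_k(y)\le\norm{y-z_0}^2\qquad\text{for all }y\in\Z.
\]
\end{pro}

\subsection{The exact rate}

Call a local solver \emph{convergent} if it generates points of $\Z$ along which
\[
  \Gamma(x):=\max_{y\in\Z}\ip{\Omega_0(x)}{x-y}
\]
tends to zero.

\begin{teo}[Certified refinement]
\label{thm:main}
Assume \eqref{eq:monotone} and \eqref{eq:lip} with $L_1>0$. Run
Algorithm~\ref{alg:refine} and \eqref{eq:outer} in exact arithmetic with
arbitrary priors.
\begin{enumerate}
\item[(a)] Each outer iteration uses at most $m_E\le d$ global JVPs. Every
  accepted step is nonzero and satisfies \eqref{eq:directional}.
\item[(b)] After $T\ge1$ accepted steps,
  \[
    \Gap(\widetilde z_T)\le\frac{27}{2}\,\frac{L_1D^3}{T^{3/2}}.
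  \]
\item[(c)] In every trial $\Omega_0$ is monotone and Lipschitz on $\Z$, and any
  convergent local solver passes \eqref{eq:local} with $\delta=0$ after finitely
  many iterations.
\end{enumerate}
\end{teo}

Parts (a) and (b) contain~\cite[Theorem~3]{obzherin2026}, and part (c) shows
that each trial can be carried out. The $T$ gains total $Tt^2$, while the
right-hand side in Proposition~\ref{prop:sum} is at most $D^2$. When the two
are equal, the weighted mean of the pairings cannot exceed the target. The
weights enter this conclusion only through their sign, which is why their sum
needs no estimate. Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[ht]
\caption{Stages in the proof of the rate.}
\label{tab:compare}
\centering
\small
\begin{tabular}{lll}
\hline
Stage & Obzherin et al.~\cite{obzherin2026} & This paper\\
\hline
One-step estimate & level-dependent completed square & two uses of AM--GM\\
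Summation & conjugate potential & direct induction\\
Existence of a solution & Brouwer's theorem & not needed\\
Upper bound on $\sum\norm{s_k}^2$ & potential at the solution & not needed\\
Lower bound on $\sum\lambda_k$ & Cauchy--Schwarz, twice & not needed\\
Constant obtained & $243/(2\sqrt{17})\approx29.5$ & $13.5$\\
\hline
\end{tabular}
\end{table}

\section{Limitations}

\emph{(i)} The hypotheses are those of~\cite{obzherin2026}: products are exact,
$L_1$ is a valid bound, and the level obeys \eqref{eq:local}. The fixed-level
variant in their experiments is covered by neither proof. \emph{(ii)} We do not
revisit their separate, instance-dependent bound on the number of products.
\emph{(iii)} Part (c) gives finite termination but no cost estimate for the
local solves. \emph{(iv)} The constant $27/2$ is not claimed to be sharp.

\section{Conclusion}

The rate of the certified method follows from one inequality per step and one
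induction. Introducing the target accuracy before summing lets each step length
be eliminated at the iteration where it appears. The estimates that relate the
steps and weights of different iterations then become unnecessary, and the
constant improves as well.

\appendix

\section{Proofs of the main results}
\label{app:proofs}

\subsection{Gain of one step}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Put $a=\norm{s}$, $h=\norm{y-v}$ and $\mu=\delta+L_1a/2$. In \eqref{eq:local}
the first test reads $L_1a/2\le\mu\le L_1a$, and the tolerance of the second is
$\mu a^2$. The Taylor remainder and the error \eqref{eq:directional} are each at
most $L_1a^2/2$, so
\[
  \Pi_EF(x)=\Omega_\delta(x)-10\mu s+r,\qquad \norm{r}\le L_1a^2\le2\mu a.
\]
Pair this with $x-y=s-(y-v)\in E$ and use $12ah\le12h^2+3a^2$:
\begin{align*}
  \ip{F(x)}{x-y}
  &\le\mu a^2-10\mu a(a-h)+2\mu a(a+h)=\mu(12ah-7a^2)\\
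  &\le\mu(12h^2-4a^2)\le12L_1ah^2-2L_1a^3.
\end{align*}
Multiplying by $2\lambda=2/(27L_1a)$, we get
\[
  2\lambda\Bigl(\ip{F(x)}{x-y}-\frac{27}{2}L_1t^3\Bigr)
  \le h^2-\Bigl(\frac{4a^2}{27}+\frac{t^3}{2a}+\frac{t^3}{2a}\Bigr)
  \le h^2-t^2.
\]
The last step is AM--GM for three numbers whose product is $(t^2/3)^3$.
\end{proof}

\subsection{Summation}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
We show by induction that $\psi_k(y):=\norm{y-z_0}^2-\sum_{j<k}\ell_j(y)$ is
nonnegative on $\Z$. This is clear for $k=0$. Up to an additive constant,
$\psi_k(y)$ equals $\norm{y-(z_0+b_k)}^2$. Since $v_k$ is the projection of
$z_0+b_k$ onto the convex set $\Z$, every $y\in\Z$ satisfies
\[
  \psi_k(y)\ge\psi_k(v_k)+\norm{y-v_k}^2\ge0+\ell_k(y).
\]
Hence $\psi_{k+1}\ge0$ on $\Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{(a) Refinement.}
Each new column of $U$ is a unit vector of $E$ orthogonal to the earlier ones.
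The relation $W=\nabla F(v)U$ is preserved, because it implies
$g-WU^{\mathsf T}s=\nabla F(v)Qs$. Thus \eqref{eq:J} becomes
\begin{equation}
  J=AP-PA^{\mathsf T}Q+QJ^+Q.
  \label{eq:Jblock}
\end{equation}
A step accepted in line~5 has $Js=As$, and the test in line~7 is
\eqref{eq:directional} itself. A zero step cannot pass \eqref{eq:local}, since
$v$ would then have been returned in line~1.

The range of $U$ is the span of the steps already queried at $v$, and a new
step is queried only if it lies outside this span. The queried steps are
therefore linearly independent in $E$, so there are at most $m_E$ of them. A
trial without a query ends the loop.

\paragraph{(b) Rate.}
Put $t=D/\sqrt T$ and $\varepsilon=\frac{27}{2}L_1t^3$. By (a),
Proposition~\ref{prop:step} and \eqref{eq:outer}, the functions
\[
  \ell_k(y)=t^2+2\lambda_k\bigl(\ip{F(x_k)}{x_k-y}-\varepsilon\bigr)
\]
satisfy the hypotheses of Proposition~\ref{prop:sum}. As
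$\norm{y-z_0}^2\le D^2=Tt^2$, that proposition gives
\[
  \sum_{k<T}\lambda_k\bigl(\ip{F(x_k)}{x_k-y}-\varepsilon\bigr)\le0
  \qquad\text{for all }y\in\Z.
\]
By \eqref{eq:monotone} we may replace $F(x_k)$ with $F(y)$, and the inequality
then says $\ip{F(y)}{\widetilde z_T-y}\le\varepsilon$.

\paragraph{(c) Local solves.}
For $u\in E$, monotonicity gives $\ip{\nabla F(z)u}{u}\ge0$ in the relative
interior of $\Z$, and by continuity also at $z=v$. By \eqref{eq:Jblock},
\[
  \ip{Ju}{u}=\ip{APu}{Pu}+\ip{J^+Qu}{Qu}\ge0.
\]
The map $s\mapsto\norm{s}s$ is the gradient of the convex function
$\norm{s}^3/3$ and is Lipschitz on bounded sets. So $\Omega_0$ is monotone and
Lipschitz on $\Z$.

The function $\Gamma$ is continuous, and $\Gamma(v)>0$ because $v$ is not a
solution. If $\Gamma(q_j)\to0$, the points $q_j$ thus eventually stay a fixed
positive distance from $v$. Hence
$\Gamma(q_j)\le\frac{L_1}{2}\norm{q_j-v}^3$ for large $j$, which is
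\eqref{eq:local} with $\delta=0$. \qed

\section{A convergent local solver}
\label{app:solver}

Convergent solvers for monotone Lipschitz operators are classical. For
completeness we check from Proposition~\ref{prop:sum} that dual
extrapolation~\cite{nesterov2007} is one, so that no existence theorem enters
here either.

Let $H$ be a positive multiple of $\Omega_0$ that is $\frac12$-Lipschitz on
$\Z$. Starting from $c_0=0$, set
\[
  p_j=\Pi_\Z(v+c_j),\qquad q_j=\Pi_\Z\bigl(p_j-H(p_j)\bigr),\qquad
  c_{j+1}=c_j-H(q_j),
\]
and write $e_j=\norm{q_j-p_j}$. For $y\in\Z$, the projection defining $q_j$ and
the Lipschitz bound give
\[
  2\ip{H(q_j)}{q_j-y}\le2\ip{p_j-q_j}{q_j-y}+e_j\norm{q_j-y}.
\]
The right-hand side is at most $3De_j$. It also equals
\[
  \norm{y-p_j}^2-\tfrac34e_j^2-\bigl(\norm{q_j-y}-\tfrac12e_j\bigr)^2.
\]
Proposition~\ref{prop:sum}, with $v,c_j$ in place of $z_0,b_j$, therefore yields
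\[
  \sum_{j<n}\Bigl(2\ip{H(q_j)}{q_j-y}+\tfrac34e_j^2\Bigr)\le D^2.
\]
When $y$ is the mean of $q_0,\dots,q_{n-1}$, the pairings have a nonnegative
sum by monotonicity. Hence $\sum_je_j^2<\infty$ and $e_j\to0$. The bound
$3De_j$ now shows that $\Gamma(q_j)\to0$.

\end{document}
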